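# Instance-Wise Near-Optimal Bayes Regret Bounds for Multi-Task Hierarchical Bayesian Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical Bayesian bandit, $m$ tasks with at most $n$ rounds each are drawn from one distribution with an unknown mean. For $d$-dimensional Gaussian linear tasks, Guan and Xiong bounded the Bayes regret of hierarchical Thompson sampling (HierTS) by $O(md\sqrt{n\log n})$. We replace this worst-case rate by a bound that is near-optimal on every instance. For every compact action set and every Gaussian hierarchy, our algorithm is within a factor $\tilde O(d^{9/2})$, up to a negligible additive term, of the best bound that any algorithm can guarantee over all task schedules. The factor is only polylogarithmic in $m$ and $n$. Tasks may be sequential or concurrent, and the algorithm does not know their schedule. For sequential tasks, a simpler algorithm reduces the factor to $\tilde O(d)$ at an additive cost $\tilde O(d\sqrt{mn})$, and its leading worst-case term is $O(md\sqrt n)$. We also give instances on which our regret is $\tilde O(\sqrt m)$, while HierTS, HierBayesUCB, and even exact Bayes-optimal play within each task incur $\Omega(m)$.

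## 1 Introduction

A bandit agent learns about its environment only through the rewards of the actions it takes. When it faces many related tasks, an observation in one task can also lower the regret in the others. The hierarchical Bayesian model [2–4] describes this by drawing all task parameters around a common unknown hyper-parameter.

For the Gaussian linear model with sequential tasks, Guan and Xiong [1, Thm 5.1] proved that the Bayes regret of HierTS is at most

$$d\sqrt{2mn}\sqrt{mc_1\log\Big(1+\frac nd\Big)+c_2\log\Big(1+\frac{m\operatorname{Tr}(\Sigma_q\Sigma_0^{-1})}{d}\Big)},\tag{1}$$

where $c_1,c_2$ are variance constants recalled in Section 5. This bound depends on the action set only through its radius and dimension. As its authors note [1, App. E], it is also about the same as the bound for solving the tasks separately. It is therefore natural to ask for the smallest quantity that could replace (1) on a given instance, and for an algorithm that attains it.

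Good single-task algorithms do not answer this question. An experiment can be too expensive for any one task and still be worthwhile for all tasks together.

Our contributions are three-fold. **(1)** We give an algorithm that attains the smallest possible bound on every instance, up to a factor with no polynomial dependence on $m$ or $n$ (Theorem 5.1). This is the main result. **(2)** We give a simpler sequential algorithm whose bound is never worse than (1), up to a constant, and whose task-level term is within $\tilde O(d)$ of the regret of an optimal agent that knows the hyper-parameter (Theorem 5.2). **(3)** We show that neither a better analysis of the algorithms in [1] nor optimal single-task play can yield the first result (Theorem 5.3).

## 2 Related Work

**Bayes Regret Bounds for Multi-Task Bandits.** Thompson sampling with a learned prior was analyzed in [3, 4]. HierTS was introduced in [2] and analyzed more sharply in [1], which also proposed HierBayesUCB. These two papers are the closest to ours, and we use their model and posterior formulas. The work [5] gives minimax rates for collaborating agents in terms of their heterogeneity. We know of no earlier bound that is relative to the multi-task Bayes optimum for every action set.

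**Regret Bounds for Single-Task Linear Bandits.** The analysis behind (1) builds on [6], and [7] separates the effects of prior variance and noise. Recently, [8, 9] obtained frequentist regret $O(d\sqrt n)$ on compact action sets. The absence of a logarithm in our worst-case bound is thus not new in itself. As in [9], we obtain it by tracking uncertainty along relevant directions. Exact Bayes regret in a high-dimensional limit is studied in [10].

**Information-Directed Algorithms.** Information-directed sampling (IDS) is due to Russo and Van Roy [11]. Our one-step rule borrows the mixing of greedy and informative actions [12], inverse-gap probabilities [16], and an additive information bonus [13]. That posterior sampling and optimism neglect informative actions is known from [11, 14]. Lower bounds relating regret to acquired information appear in [15]. The instance-wise optimality in [12] is single-task, frequentist and asymptotic.

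## 3 Problem Setting

We write $\|a\|_M^2=a^\top Ma$, and $\lambda_1(M)$ for the largest eigenvalue of $M$. The symbol $\lesssim$ hides universal constants. The action set $\mathcal A\subset\mathbb R^d$ is compact, has at least two points, and lies in the ball of radius $B$. Put $h(\theta)=\max_{a\in\mathcal A}a^\top\theta$ and $\Delta(a,\theta)=h(\theta)-a^\top\theta$.

**Hierarchical Gaussian Linear Bandit.** The model is

$$\mu_*\sim\mathcal N(\mu_q,\Sigma_q),\qquad \theta_{s,*}\mid\mu_*\overset{\text{i.i.d.}}{\sim}\mathcal N(\mu_*,\Sigma_0),\qquad Y_{s,t}\sim\mathcal N(A_{s,t}^\top\theta_{s,*},\sigma^2),$$

with independent noise and known $\mu_q$, $\Sigma_q\succ0$, $\Sigma_0\succ0$ and $\sigma>0$. An optimal action of task $s$ is denoted by $A_{s,*}$.

A *schedule* $\mathcal S$ is a fixed sequence of nonempty sets $\mathcal S_t\subseteq[m]$ with $|\mathcal S_t|\le L\le m$, in which each task $s$ appears $n_s\le n$ times. Our agents learn $\mathcal S_t$ only at round $t$. A schedule is *sequential* if all $|\mathcal S_t|=1$, and *consecutive* if moreover each task ends before the next begins. The Bayes regret is

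$$\mathcal{BR}(\mathcal S)=\mathbb E\sum_t\sum_{s\in\mathcal S_t}\Delta(A_{s,t},\theta_{s,*}).$$

**Benchmarks.** For the given instance, define

$$\mathcal{BR}^*_L(m,n)=\max_{\mathcal S}\ \inf_{\text{agents that know }\mathcal S}\mathcal{BR}(\mathcal S).$$

Any bound that holds over all schedules, for any algorithm, is at least $\mathcal{BR}^*_L(m,n)$. We also write $\mathcal{BR}^{\rm or}(\mathcal S)$ for the infimum of $\mathcal{BR}(\mathcal S)$ over oracle agents that know both $\mathcal S$ and $\mu_*$.

**Posteriors.** Let $H_t$ be the history before round $t$ and $\mathbb E_t=\mathbb E[\cdot\mid H_t]$. Let $G_{s,t}$ be the sum of $\sigma^{-2}aa^\top$ over the past actions $a$ of task $s$. Define

$$\Psi(G)=\Sigma_0^{-1}-\Sigma_0^{-1}(\Sigma_0^{-1}+G)^{-1}\Sigma_0^{-1}.$$

All posteriors are Gaussian [1, Sec. 4.2]:

- Given $H_t$, the covariance $\bar\Sigma_t$ of $\mu_*$ satisfies $\bar\Sigma_t^{-1}=\Sigma_q^{-1}+\sum_s\Psi(G_{s,t})$.
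- Given $H_t$ and $\mu_*$, the covariance of $\theta_{s,*}$ is $\tilde\Sigma=(\Sigma_0^{-1}+G_{s,t})^{-1}$.
- Given $H_t$ alone, $\theta_{s,*}\sim\mathcal N(\hat\mu,\hat\Sigma)$, where $\hat\Sigma=\tilde\Sigma+C$ and $C=\tilde\Sigma\Sigma_0^{-1}\bar\Sigma_t\Sigma_0^{-1}\tilde\Sigma$.

We omit the indices $s,t$ when they are clear.

**Parameters.** Fix any $\delta\in(0,1/(5mn)]$ and set

$$\ell=2\log\frac1\delta,\qquad \gamma=1+d\log\Big(1+\frac{mnB^2\lambda_1(\Sigma_0+\Sigma_q)}{d\sigma^2}\Big),\qquad D=2B\sqrt{\|\mu_q\|^2+\operatorname{Tr}(\Sigma_0+\Sigma_q)}.$$

## 4 Algorithm

### 4.1 Hierarchical Information-Directed Sampling

For the current task, let $\bar\Delta(a)=\mathbb E_t\Delta(a,\theta_{s,*})$ and $g=\min_a\bar\Delta(a)$. Since the posterior has full support and $|\mathcal A|\ge2$, we have $g>0$. Define

$$I_1(a)=\log\Big(1+\frac{\|a\|^2_{\tilde\Sigma}}{\sigma^2}\Big),\quad I_2(a)=\log\Big(1+\frac{\|a\|_C^2}{\sigma^2+\|a\|^2_{\tilde\Sigma}}\Big),\quad I_3(a)=\frac{\mathbb E_t(a^\top\tilde\Sigma A_{s,*})^2}{\sigma^2+\|a\|^2_{\tilde\Sigma}}.$$

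These scores measure information about the task given $\mu_*$, about $\mu_*$, and along the optimal action.

> **Algorithm 1: one step at price $\Lambda\ge0$.**
> 1. For $i=1,2,3$, let $a_i$ maximize $I_i(a)/\bar\Delta(a)$.
> 2. Let $a_0$ minimize $\bar\Delta(a)-\Lambda I_2(a)$.
> 3. Play $a_i$ with probability $g/(4\bar\Delta(a_i))$ for $i=1,2,3$. Otherwise play $a_0$.

*HierIDS* takes this step in every round with $\Lambda=0$. It needs none of $m$, $n$ and $\delta$.

### 4.2 HierIDS with Probes

A positive price makes a task explore on behalf of the others. Fix a length $j\le n$ and a Gaussian hyper-prior $Q$ with covariance $\bar\Sigma$. For a $j$-round policy $\pi$ run on a new task under $Q$, let $R_Q(\pi)$ be its Bayes regret and $G^\pi$ its final matrix $G$. Define

$$J_Q(\pi)=\mathbb E\,\phi\big(\operatorname{Tr}(\bar\Sigma\Psi(G^\pi))\big),\qquad \phi(u)=\frac u{1+u}.$$

Let $\pi^\Lambda$ run Algorithm 1 at price $\Lambda$, using only $Q$ and its own observations.

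**Probe with batch size $b$.** Set $\Lambda=bR_Q(\pi^0)$. Run $\pi^\Lambda$ with probability $\min\{1,10/(bJ_Q(\pi^\Lambda))\}$, and run $\pi^0$ otherwise.

**Learner of length $j$.** Let $N=\lceil400\gamma\ell\rceil$, $V=\lfloor\log_2m\rfloor+1$, $P=NV$ and $U=PV$. A learner works in phases $p=1,2,\dots$, starting from $Q_1=\mathcal N(\mu_q,\Sigma_q)$. Probes launched in phase $p$ use $Q_p$ and the batch size $b_p=2^{\lfloor(p-1)/N\rfloor}$.

The phase ends with the first round by which such probes have been completed on $b_p$ distinct tasks. The learner then *accepts* one completed probe from each of $b_p$ tasks, breaking ties by index. It forms $Q_{p+1}$ by updating $Q_p$ with these probes only. A task is *eligible* for this learner until one of its probes is accepted.

> **Algorithm 2: HierIDS-P.** Number the rounds of each task locally by $1,2,\dots$
> 1. An *entry learner* of length 1 launches a probe in local round 1 of every task.
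> 2. For each $j=1,2,4,\dots$, a separate learner of length $j$ owns the local rounds $Uj+1,\dots,2Uj$. They are split into $U$ segments of $j$ rounds.
> 3. Suppose an eligible task begins its $v$-th segment since the start of that learner's current phase $p$, with $v\le V$. If it is the $i$-th eligible task to do so (ties by index), launch a probe on this segment with probability $\min\{1,16\ell b_p/i\}$.
> 4. A launched probe controls its whole segment, even if the phase ends meanwhile. In all other rounds, use Algorithm 1 with $\Lambda=0$ and the full posterior.

The algorithms use posterior expectations, maximizations over $\mathcal A$, and two expectations per phase under explicit policies. They never optimize over policies.

## 5 Bayes Regret Bounds

Let $c_1=\sigma^2+B^2\lambda_1(\Sigma_0)$, $\bar c=\sigma^2+B^2\lambda_1(\Sigma_0+\Sigma_q)$, and

$$\Gamma=\min\Big\{\gamma-1,\ d\log\Big(1+\frac{m\operatorname{Tr}(\Sigma_q\Sigma_0^{-1})}d\Big)\Big\}.$$

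The constant in (1) is $c_2=c_1+B^2\lambda_1(\Sigma_q)\kappa(\Sigma_0)\ge\bar c$, where $\kappa$ denotes the condition number.

Table 1: Bound I is the cost of solving the tasks, and Bound II is the cost of learning $\mu_*$. Variance constants and terms proportional to $\delta$ are omitted.

| Result | Bound I | Bound II |
|---|---|---|
| [1, Thm 5.1] | $O(md\sqrt{n\log n})$ | $O(d\sqrt{mn\log m})$ |
| Theorem 5.2(a) | $O(md\sqrt n)$ | $O(d\sqrt{mn\log m})$ |
| Theorem 5.2(b) | $\tilde O(d)\,\mathcal{BR}^{\rm or}(\mathcal S)$ | $\tilde O(d\sqrt{mn})$ |
| Theorem 5.1 | $\tilde O(d^{9/2})\,\mathcal{BR}^*_L(m,n)$ | none |

### 5.1 Instance-Wise Regret Bound in the Sequential and Concurrent Settings

**Theorem 5.1** *(Near-Optimal Regret on Every Instance) For every instance and every schedule with $|\mathcal S_t|\le L$, HierIDS-P satisfies*

$$\mathcal{BR}(\mathcal S)\lesssim\frac{c_1}{\sigma^2}\sqrt d\,\gamma^4\ell^{11}\big(\mathcal{BR}^*_L(m,n)+mn\delta D\big).$$

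We make three comments. **(1)** The benchmark already includes the optimal cost of learning $\mu_*$, so there is no separate Bound II. The term $mn\delta D$ can be made polynomially small while $\ell=O(\log(5mn))$. **(2)** Up to the displayed factor, HierIDS-P inherits every schedule-uniform bound of every algorithm. This includes gap-dependent bounds and bounds that exploit task similarity. **(3)** The concurrent case needs neither the exploration basis nor the eigenvalue constant of [1, Assumption 5.1].

### 5.2 Sharper Factors for HierIDS in the Sequential Setting

**Theorem 5.2** *(Sequential Regret) For every instance and every sequential schedule, HierIDS satisfies both*

$$\text{(a)}\quad\mathcal{BR}(\mathcal S)\le20m\sqrt{c_1dn\min\{d,n\}}+6\sqrt{d\,\bar c\,mn\Gamma},$$

$$\text{(b)}\quad\mathcal{BR}(\mathcal S)\lesssim\gamma\ell\big(\mathcal{BR}^{\rm or}(\mathcal S)+mn\delta D\big)+\sqrt{(d+\ell)\,\bar c\,mn\Gamma}.$$

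**Remark 5.1** *(Comparison with (1))* Bound (a) is at most a constant times (1), and it contains neither $\sqrt{\log n}$ in Bound I nor $\kappa(\Sigma_0)$. Bound (b) shows the effect of task similarity. For example, let $\mu_q=0$, $\Sigma_0=\sigma_0^2I$ and $\Sigma_q=\sigma_q^2I$. Playing the best action for $\mu_*$ costs $\mathbb Eh(\theta_{s,*})-\mathbb Eh(\mu_*)\le B\sqrt d\,\sigma_0^2/(2\sigma_q)$ per round. Hence $\mathcal{BR}^{\rm or}(\mathcal S)$ vanishes at least quadratically in $\sigma_0$.

### 5.3 Separation from Existing Algorithms and from Single-Task Optimality

The *task-wise optimal* agent uses the full posterior and, within each task, exactly minimizes the Bayes regret of that task.

**Theorem 5.3** *(Polynomial Separation) For every $m=n\ge10$, there is an instance with $d=2$ and four actions with the following properties. On the consecutive schedule with $n$ rounds per task, HierTS, HierBayesUCB with confidence parameter $1/(mn)$, and the task-wise optimal agent all have Bayes regret at least $m/20$. On every sequential schedule, HierIDS-P with $\delta=1/(5mn)$ has Bayes regret $\tilde O(\sqrt m)$.*

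### 5.4 Technical Novelties

Charging regret to the information gained in all tasks would lose a factor of order $md$. Three steps avoid this loss.

**(1)** One lower bound on the price of information applies both to single actions and to entire tasks viewed as experiments on $\mu_*$ (Lemma A.3). At the second level, the total information is only $\tilde O(d)$.

**(2)** If the priced rule gathers little information about $\mu_*$, then no adaptive policy can gather it cheaply (Proposition B.1). This resembles the analysis of greedy submodular maximization [17], although information about $\mu_*$ need not be submodular.

**(3)** The launch rule extracts consecutive batches from an unknown interleaving of tasks (Lemma B.1). It is a randomized online version of the moving-knife idea [18].

## 6 Conclusions

The worst-case bound (1) can be replaced by the best bound possible on the given instance, up to a factor polynomial in $d$ and polylogarithmic in $m$ and $n$.

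The result has limitations. The constants and exponents in Theorem 5.1 are large, and its factor contains $c_1/\sigma^2$. Its benchmark is the hardest schedule, whereas Theorem 5.2(b) compares on the actual schedule but has an additive term. We assume exact expectations and maximizations, and schedules that do not react to the agent. We do not treat semi-bandits.

# APPENDIX

## A Auxiliary Results

Note that $\ell\ge3$ and $e^{-\ell}=\delta^2$. Set

$$K=500\ell,\qquad \eta=\frac1{60\ell},\qquad\omega=2\sqrt{d\ell}+2\ell,\qquad\chi=\frac{c_1}{\sigma^2}.$$

For the task parameter $\theta$ under discussion, let $Z=2B^2\|\theta\|^2/D+D/2$. Under the prior, $\mathbb EZ=D$. We write $D_Q$ for the mean of $Z$ for a new task under a hyper-prior $Q$. Under any law of $\theta$,

$$0\le\Delta(a,\theta)\le2B\|\theta\|,\qquad 2B(\mathbb E\|\theta\|^2)^{1/2}\le\mathbb EZ.\tag{2}$$

We use three standard facts for $x\sim\mathcal N(0,I_d)$ and a $\lambda$-Lipschitz function $f$ [19, 20]:

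$$\mathbb P(f>\mathbb Ef+\lambda\sqrt{2\ell})\le\delta^2,\qquad \operatorname{Var}f\le\mathbb E\|\nabla f\|^2,\qquad\mathbb P(\|x\|^2>d+\omega)\le\delta^2.$$

The function $\phi$ is increasing and subadditive, and $\phi(u)\le\log(1+u)$. From $0\preceq I-(I+M)^{-1}\preceq M$ for $M\succeq0$, we get, with $\tilde\Sigma=(\Sigma_0^{-1}+G)^{-1}$,

$$0\preceq\Psi(G+G')-\Psi(G)\preceq\Sigma_0^{-1}\tilde\Sigma G'\tilde\Sigma\Sigma_0^{-1}\qquad(G,G'\succeq0).\tag{3}$$

In particular $\Psi(G)\preceq G$. Also $\Psi(G)\preceq\Sigma_0^{-1}$.

**Lemma A.1** *Let $A$ be drawn by Algorithm 1 and let $\iota_i=\mathbb E_tI_i(A)$. For all $a\in\mathcal A$ and $i=1,2,3$,*

$$\mathbb E_t\bar\Delta(A)\le2g+\Lambda\iota_2,\qquad gI_i(a)\le4\iota_i\bar\Delta(a),\qquad\Lambda I_2(a)\le\bar\Delta(a)+4\Lambda\iota_2.\tag{4}$$

*Along any trajectory, the values $I_1+I_2$ of the actions played in one task sum to at most $\gamma-1$. On a sequential schedule, the values $I_2$ of all actions played sum to $\log\det(\Sigma_q\bar\Sigma_{\rm end}^{-1})\le\Gamma$.*

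***Proof.*** Each of $a_1,a_2,a_3$ contributes $g/4$ to $\mathbb E_t\bar\Delta(A)$, and $\bar\Delta(a_0)\le g+\Lambda I_2(a_0)$. This gives the first inequality. The second follows from $\iota_i\ge gI_i(a_i)/(4\bar\Delta(a_i))$. For the third, $\Lambda I_2(a)-\bar\Delta(a)\le\Lambda I_2(a_0)$, and $a_0$ has probability at least $1/4$.

Next, $I_1(a)+I_2(a)=\log(1+\|a\|^2_{\hat\Sigma}/\sigma^2)$. Data from other tasks only reduce the covariance, so $\hat\Sigma\preceq((\Sigma_0+\Sigma_q)^{-1}+G_{s,t})^{-1}$. By the matrix determinant lemma, the first sum is at most $\log\det(I+(\Sigma_0+\Sigma_q)G_{s,\rm end})$.

By the Sherman–Morrison formula, playing $a$ adds $\Sigma_0^{-1}\tilde\Sigma aa^\top\tilde\Sigma\Sigma_0^{-1}/(\sigma^2+\|a\|_{\tilde\Sigma}^2)$ to $\bar\Sigma_t^{-1}$. This raises its log-determinant by $I_2(a)$. The stated bounds now follow from $\log\det(I+M)\le d\log(1+\operatorname{Tr}M/d)$ and the two upper bounds on $\Psi$. $\square$

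**Lemma A.2** *Let $\nu=\mathcal N(0,I)$ and $\nu'=\mathcal N(v,(I+W)^{-1})$, where $W\succeq0$, $\operatorname{Tr}W\le\eta$ and $\|v\|^2\le2\eta$. For $f\ge0$, we have $\mathbb E_\nu f\le2\mathbb E_{\nu'}f+\delta\|f\|_{L^2(\nu)}$. For $0\le f\le1$, we also have $\mathbb E_{\nu'}f\le2\mathbb E_\nu f+\delta^2$.*

***Proof.*** With $y=x-v$,

$$\log\frac{d\nu'}{d\nu}(x)=\tfrac12\log\det(I+W)-\tfrac12y^\top Wy+v^\top y+\tfrac12\|v\|^2.$$

Let $S=W+vv^\top$, so $\operatorname{Tr}S\le3\eta$. On the event $\{\|y\|_S\le1/2\}$, the display has absolute value at most $5/8+3\eta/2<\log2$.

For a centered Gaussian $z$ with covariance at most $I$, concentration gives $\|z\|_S\le\sqrt{3\eta}(1+\sqrt{2\ell})\le\sqrt{12\eta\ell}<0.45$ with probability at least $1-\delta^2$. Also $\|v\|_S\le\sqrt6\,\eta<0.05$. So the event has probability at least $1-\delta^2$ under both laws. Split each expectation on this event, using Cauchy–Schwarz on its complement for the first claim. $\square$

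The next lemma concerns adaptively chosen *experiments* of either of two kinds.

- *Task level.* A parameter $\theta\sim\mathcal N(\mu,\Sigma)$ is drawn once, and an experiment is one action. Let $x$ be the standardized $\theta$, and $D'=\mathbb EZ$.
- *Hyper level.* A hyper-parameter $\mu_*\sim Q$ is drawn once, and an experiment is a $j$-round policy run on a new task. Let $x$ be the standardized $\mu_*$, and $D'=jD_Q$.

In both cases, the posterior of $x$ always has the form $\mathcal N(v,(I+W)^{-1})$. The matrix $W$ is nondecreasing, and its next value is known once the next action is chosen.

For an experiment $e$, let $R(e)$ be its prior expected regret. Let $J(e)$ be the prior expectation of $\phi(\operatorname{Tr}(\text{increment of }W))$. At the hyper level these are $R_Q$ and $J_Q$. At the task level, $J(a)\le\log(1+\|a\|_\Sigma^2/\sigma^2)$.

**Lemma A.3** *(Price of Information) Let $k\le mn$.*

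*(i) If $R(e)\ge\rho\,(1/k+J(e))$ for all $e$, then the expected total regret $\mathcal R$ of any strategy with $k$ experiments satisfies $\rho\le K(\mathcal R+k\delta D')$.*

*(ii) If an experiment with $J(e)\ge10/k$ is repeated $k$ times, then the final $W$ has trace greater than $\eta$ with probability at least $1/4$.*

***Proof.*** Index time by individual rewards. The last time at which $\operatorname{Tr}W\le\eta$ is a stopping time, if the filtration includes the next action. At that time, $\mathbb E\|v\|^2=d-\mathbb E\operatorname{Tr}(I+W)^{-1}\le\eta$. Since $v$ is a martingale, Doob's inequality shows that the event

$$\mathcal E=\{\|v\|^2\le2\eta\text{ whenever }\operatorname{Tr}W\le\eta\}$$

has probability at least $1/2$.

Let $\tau$ be the first experiment after which $\operatorname{Tr}W>\eta$ or $\|v\|^2>2\eta$, with $\tau=k$ if there is none. Let $e_i$ be the $i$-th experiment, and let $\xi_i$ be $\phi$ of the trace of its increment.

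Given $x$ and $e_i$, the law of the regret and of $\xi_i$ does not depend on the past. By (2), the regret of an experiment given $x$ has prior $L^2$ norm at most $D'$. For $i\le\tau$, Lemma A.2 applies to the posterior before experiment $i$. Conditionally on the past and $e_i$, it gives

$$R(e_i)\le2\,\mathbb E[\text{regret of }e_i]+\delta D',\qquad \tfrac12(J(e_i)-\delta)\le\mathbb E[\xi_i]\le2J(e_i)+\delta^2.$$

(i) We may assume $\rho>0$. On $\mathcal E$, either $\tau=k$ or $\sum_{i\le\tau}\xi_i\ge\phi(\eta)\ge1/(61\ell)$. As $\delta^2\le1/k$,

$$\frac1{122\ell}\le\mathbb E\sum_{i\le\tau}\Big(\frac1k+\xi_i\Big)\le\frac2\rho\,\mathbb E\sum_{i\le\tau}R(e_i)\le\frac2\rho(2\mathcal R+k\delta D').$$

(ii) Always $\sum_{i\le\tau}\xi_i\le1+\eta$, while this sum has mean at least $4.5\,\mathbb E\tau/k$. Thus $\mathbb P(\tau=k)\le1/4$. The event $\mathcal E\cap\{\tau<k\}$ has probability at least $1/4$, and on it $\operatorname{Tr}W>\eta$. $\square$

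**Lemma A.4** *(Decoupling) Let $\theta\sim\mathcal N(\mu,\Sigma)$, $\bar\Delta(a)=\mathbb E\Delta(a,\theta)$ and $g=\min_a\bar\Delta(a)$. Any random action $A$, however it depends on $\theta$, satisfies*

$$\mathbb E\bar\Delta(A)\le\omega\big(3g+2\mathbb E\Delta(A,\theta)+2\delta\mathbb EZ\big).$$

***Proof.*** Write $\theta=\mu+\Sigma^{1/2}x$ and $\lambda=1/\omega$. Let $a_g$ minimize $\bar\Delta$, and let $f(x)=\Delta(a_g,\mu+\Sigma^{1/2}x)$. Then

$$f((1+\lambda)x)\ge(A-a_g)^\top((1+\lambda)\theta-\lambda\mu)=(1+\lambda)\big(f(x)-\Delta(A,\theta)\big)+\lambda(\bar\Delta(A)-g).$$

Taking expectations gives $\lambda\mathbb E\bar\Delta(A)\le\mathbb Ef((1+\lambda)x)-g+2\mathbb E\Delta(A,\theta)$.

At the point $(1+\lambda)x$, the log density ratio of $\mathcal N(0,(1+\lambda)^2I)$ to $\mathcal N(0,I)$ is at most $\lambda(\|x\|^2-d)+\lambda^2(\|x\|^2+d)/2$. If $\|x\|^2\le d+\omega$, this is at most $7/6<\log4$. The complementary event has probability at most $\delta^2$. By (2) and Cauchy–Schwarz, $\mathbb Ef((1+\lambda)x)\le4g+2\delta\mathbb EZ$. $\square$

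**Proposition A.1** *Let $\mathcal T$ be a fixed set of at most $uj$ rounds of task $s$, where $j\le n$. Suppose that in these rounds Algorithm 1 is applied to the true posterior, at any price. Let $\pi$ be a $j$-round policy determined by the history before $\mathcal T$. Let $X$ be the expected regret of a new run of $\pi$ on $\theta_{s,*}$, given $\pi$ and $\theta_{s,*}$. Then*

$$\mathbb E\sum_{t\in\mathcal T}g_t\le K(u+4\gamma-4)\,\mathbb E[X+j\delta Z].$$

***Proof.*** By (4) and $g\le\bar\Delta(a)$, the number $\rho=g/(1/j+4\iota_1+4\iota_2)$ satisfies $\bar\Delta(a)\ge\rho(1/j+I_1(a)+I_2(a))$ for all $a$. Apply Lemma A.3(i) at the task level to the current posterior and the policy $\pi$:

$$g_t\le K\,\mathbb E_t[X+j\delta Z]\,(1/j+4\iota_1+4\iota_2).$$

Given $H_t$, the played action $A$ is independent of $(X,Z)$. So the right side equals $K\,\mathbb E_t[(X+j\delta Z)(1/j+4I_1(A)+4I_2(A))]$. Sum over $\mathcal T$ and use the pathwise bound of Lemma A.1. $\square$

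Lemma A.1 and Proposition A.1 hold with the same $\gamma$ in a one-task model whose hyper-prior has covariance at most $\Sigma_q$.

## B Proofs for the Regret Bound of HierIDS-P

Write $R^*=\mathcal{BR}_L^*(m,n)+mn\delta D$. For a fixed length $j\le n$, let $r(Q)=\inf_\pi R_Q(\pi)$. Each $R_Q(\pi)$ is continuous in the parameters of $Q$. The infimum can therefore be taken over a countable family, and near-minimizers can be chosen measurably.

Call $(Q,b)$ *quiet* if $bJ_Q(\pi^\Lambda)\le10$ for $\Lambda=bR_Q(\pi^0)$. If it is not quiet, then the probe has $J_Q\ge10/b$ by construction.

**Proposition B.1** *Let $Q$ have covariance $\bar\Sigma\preceq\Sigma_q$, and let $b\le m$.*

*(i) The probe has Bayes regret at most $88K\gamma^2(r(Q)+j\delta D_Q)$.*

*(ii) Let $\mathcal R_Q$ be the Bayes regret under $Q$ of any agent on $m$ consecutive tasks of $j$ rounds. If $(Q,b)$ is quiet, then*

$$b\,r(Q)\le50\chi\omega K^2\gamma\,(\mathcal R_Q+mj\delta D_Q).$$

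***Proof.*** Write $r=r(Q)$ and $r^+=r+j\delta D_Q$. Consider a run of $\pi^\Lambda$ at any price. Let $G_t$ be its matrix before round $t$, and $w_t=\operatorname{Tr}(\bar\Sigma\Psi(G_t))$. Its values $I_2$ sum to

$$\log\det(I+\bar\Sigma\Psi(G_{j+1}))\le\min\{\gamma-1,w_{j+1}\}\le\gamma\phi(w_{j+1}).$$

Together with Proposition A.1, this gives

$$\mathbb E\sum_tg_t\le4K\gamma r^+,\qquad\mathbb E\sum_t\iota_{2,t}\le\gamma J_Q(\pi^\Lambda).\tag{5}$$

(i) By (4) and (5), $R_Q(\pi^\Lambda)\le8K\gamma r^++\Lambda\gamma J_Q(\pi^\Lambda)$. So the probe costs at most $8K\gamma r^++10\gamma R_Q(\pi^0)\le88K\gamma^2r^+$.

(ii) If $r\le j\delta D_Q$, the claim follows from $b\le m$. Assume otherwise. Take any $j$-round policy $\pi$, and run it on the same task parameter as $\pi^\Lambda$ with independent noise. Let $A'_1,\dots,A'_j$ be its actions and $w'=\operatorname{Tr}(\bar\Sigma\Psi(G^\pi))$.

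**(1) Bounding the information of $\pi$.** Fix a round $t$ of $\pi^\Lambda$. Since $\bar\Sigma_t^{-1}=\bar\Sigma^{-1}+\Psi(G_t)$, we have $\bar\Sigma\preceq(1+w_t)\bar\Sigma_t$. By (3),

$$1+w'\le1+\operatorname{Tr}\big(\bar\Sigma\Psi(G_t+G^\pi)\big)\le(1+w_t)\Big(1+\sigma^{-2}\sum_i\|A'_i\|^2_{C_t}\Big).$$

Use $\phi(u)=1-1/(1+u)$ and subadditivity. Since $\sigma^2+\|a\|^2_{\tilde\Sigma}\le\chi\sigma^2$ and $\phi(\chi u)\le\chi\log(1+u)$, we obtain

$$\phi(w')\le\phi(w_t)+\sum_i\phi(\sigma^{-2}\|A_i'\|^2_{C_t})\le\phi(w_t)+\chi\sum_iI_{2,t}(A'_i).$$

By (4), $I_{2,t}(A_i')\le\bar\Delta_t(A_i')/\Lambda+4\iota_{2,t}$. Average over $t\le j$, take expectations, and use (5):

$$J_Q(\pi)\le5\chi\gamma J_Q(\pi^\Lambda)+\frac{\chi}{\Lambda j}\sum_{t,i}\mathbb E\bar\Delta_t(A'_i).$$

**(2) Bounding the last sum.** Apply Lemma A.4 conditionally on the history of $\pi^\Lambda$ before round $t$. Since $j\delta D_Q<r\le R_Q(\pi)$, (5) gives

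$$\frac1j\sum_{t,i}\mathbb E\bar\Delta_t(A_i')\le\omega\Big(3\mathbb E\sum_tg_t+2R_Q(\pi)+2j\delta D_Q\Big)\le25\omega K\gamma R_Q(\pi).$$

**(3) Applying the lower bound.** Use quietness, $\Lambda\ge br$, $b\le m$ and $R_Q(\pi)\ge r$. For every $\pi$,

$$\frac1m+J_Q(\pi)\le\frac{1+50\chi\gamma+25\chi\omega K\gamma}{br}R_Q(\pi)\le\frac{50\chi\omega K\gamma}{br}R_Q(\pi).$$

Lemma A.3(i) at the hyper level, with $k=m$, proves the claim. $\square$

Next consider an ideal learner whose accepted probes are all run on new tasks. Only phases $p$ with $b_1+\dots+b_{p-1}\le m$ can be reached. Since $b_1+\dots+b_P=N(2^V-1)>m$, such phases satisfy $p\le P$ and $b_p\le m$. Let $\bar r_p=\mathbb E\,r(Q_p)+j\delta D$.

**Proposition B.2** *Every reachable phase satisfies $b_p\bar r_p\lesssim\chi\omega\gamma\ell^2R^*$. If $j=1$, then also $L\bar r_p\le R^*$.*

***Proof.*** For each $\pi$, $R_{Q_p}(\pi)$ is a martingale in $p$. Hence $r(Q_p)$ is a supermartingale, and $\mathbb E\,r(Q_p)\le r(Q_1)$.

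The schedule consisting of one task of $j$ rounds has optimal regret $r(Q_1)$. This proves the first claim for $p\le N$. For $j=1$, a single round with $L$ tasks has optimal regret $Lr(Q_1)$. This proves the second claim.

Now let $p>N$, and consider the $N$ earlier phases with batch size $b=b_p/2$. By Lemma A.3(ii), each phase that is not quiet has conditional probability at least $1/4$ of raising the log-determinant of the hyper-precision by at least $\log(1+\eta)\ge1/(61\ell)$. Call this a success.

The phases before $p$ use at most $mn$ observations, so their total increase is at most $\gamma$. The number $F$ of successes in the $N$ phases is thus at most $61\gamma\ell$. Successive conditioning gives

$$\mathbb P(\text{none is quiet})\le2^{61\gamma\ell}\,\mathbb E\big[2^{-F}\mathbf 1\{\text{none is quiet}\}\big]\le2^{61\gamma\ell}(7/8)^N\le\delta^2.$$

Repeating the initially greedy action shows that always $r(Q_p)\le jB\sqrt{\operatorname{Tr}(\Sigma_0+\Sigma_q)}\le jD$. So this event contributes at most $\delta^2jD$ to $\mathbb E\,r(Q_p)$.

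Otherwise, let $q$ be the first quiet phase among these $N$. It is a stopping time, because quietness of phase $i$ is determined by $Q_i$. For a fixed agent on $m$ consecutive tasks, $\mathcal R_{Q_i}+mj\delta D_{Q_i}$ is a nonnegative martingale in $i$. Optional stopping and Proposition B.1(ii) give

$$b\,\mathbb E[r(Q_p)\mathbf 1\{q\text{ exists}\}]\le b\,\mathbb E[r(Q_q)\mathbf 1\{q\text{ exists}\}]\le50\chi\omega K^2\gamma(\mathcal R_{Q_1}+mj\delta D).$$

Take the infimum over agents, and use $b_pj\delta D\le R^*$. $\square$

In Algorithm 2, the launches, phase boundaries and acceptances depend only on the schedule and the launch coins. They do not depend on rewards.

**Lemma B.1** *(Scheduling) Consider a learner other than the entry learner. Phase $p$ launches at most $16\ell^3b_p$ probes in expectation. Moreover, each task that completes its $U$ segments can be assigned to a phase in which it is eligible and begins a segment, so that at most $9\ell b_p$ tasks are assigned to phase $p$ in expectation. The assignment depends only on the schedule and the launch coins.*

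***Proof.*** The expected number of launches is at most $V\sum_{i\le m}16\ell b_p/i\le16\ell^3b_p$.

View the segments of a task as disjoint intervals of global rounds. Call a completed segment *interior* if it contains no last round of a completed phase. At most $P-1$ phases are completed. So a task with $U=PV$ completed segments has more than $P(V-1)$ interior ones, and some phase contains at least $V$ of them.

Assign the task to the first phase in which it either has a probe accepted or has $V$ interior segments. It is eligible in that phase.

To count these tasks, condition on all launch coins before phase $p$, and put $k=8\ell b_p$. Imagine that the phase continues forever. Let $t_0$ be the first round by which at least $k$ eligible tasks have completed $V$ segments begun in this phase. If there is no such round, fewer than $k$ eligible tasks have $V$ interior segments.

Otherwise, let $x_v$ and $y_v$ count the eligible tasks that by round $t_0$ have begun and completed, respectively, their $v$-th segment of the phase. These numbers are deterministic, and

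$$x_1\le m,\qquad x_{v+1}\le y_v\le x_v,\qquad y_V\ge k.$$

Since $2^V>m$, some $v\le V$ has $y_v\ge x_v/2$. On the corresponding $y_v$ segments, launches are independent, and their expected number is at least $y_v\min\{1,2k/x_v\}\ge k$. By the Chernoff bound, at least $k/2\ge b_p$ of them occur, except with probability $e^{-k/8}\le\delta^2$.

When they do, the phase ends by $t_0$, so fewer than $k$ eligible tasks have $V$ interior segments in it. The expected number assigned is therefore at most $b_p+k+m\delta^2\le9\ell b_p$. $\square$

***Proof of Theorem 5.1.*** Condition on all launch coins. The accepted probes of a given learner are then run on fixed, distinct tasks, and they ignore all data outside that learner. So its sequence $(Q_p)$ has the law of the ideal learner. Also, for a task $s$ eligible in phase $p$, the parameter $\theta_{s,*}$ is independent of the data defining $Q_p$, given $\mu_*$.

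**(1) Bounding the probe rounds.** By Proposition B.1(i), each probe launched in phase $p$ has expected regret at most $88K\gamma^2\bar r_p$. This also covers unfinished probes, because regret is nonnegative.

**(2) Bounding the other rounds.** Consider a task that goes beyond local round $2Uj$, and let $p$ be its phase from Lemma B.1 for the learner of length $j$. Then $Q_p$ is known before local round $2Uj+1$.

Apply Proposition A.1 to the non-probe rounds among local rounds $2Uj+1,\dots,4Uj$, with a near-minimizer of $R_{Q_p}$ as the policy $\pi$. By the independence above and (4), their expected regret is at most $2K(2U+4\gamma)\bar r_p$.

The same bound holds for the non-probe rounds among local rounds $2,\dots,2U$. Here we use the entry learner and the phase containing the task's first round. Phase $p$ of that learner contains the first rounds of at most $b_p+L$ tasks.

**(3) Summing.** All rounds are now covered. Average over the launch coins, and use $P\lesssim\gamma\ell^2$ and $U\lesssim\gamma\ell^3$. By Lemma B.1 and Proposition B.2, each learner, including the entry learner, accounts for regret at most a constant times

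$$P\big(\ell^3K\gamma^2+\ell K(U+\gamma)\big)\chi\omega\gamma\ell^2R^*\lesssim\chi\omega\gamma^4\ell^9R^*.$$

At most $2+\log_2n\le\ell$ learners are active, and $\omega\le4\sqrt d\,\ell$. $\square$

## C Proofs for the Regret Bounds of HierIDS

By (4), $\mathcal{BR}(\mathcal S)\le2\mathbb E\sum_tg_t$. Since $\log(1+u)\ge\phi(u)$, we have $\|a\|_C^2\le\bar cI_2(a)$. Lemma A.1 and Cauchy–Schwarz then give

$$g\|a\|_C^2\le4\bar c\,\iota_2\bar\Delta(a),\qquad\mathbb E\sum_t\sqrt{\iota_{2,t}}\le\sqrt{mn\Gamma}.\tag{6}$$

***Proof of Theorem 5.2(a).*** Let $\psi=\mathbb E_t\|A_{s,*}\|^2_{\tilde\Sigma}$, $\psi'=\mathbb E_t\|A_{s,*}\|_C^2$ and $z=\mathbb E_t\bar\Delta(A_{s,*})$. By Cauchy–Schwarz,

$$g\le z=\mathbb E_t[(\theta_{s,*}-\hat\mu)^\top A_{s,*}]\le\sqrt{d(\psi+\psi')}.$$

**(1) Rounds with $\psi\le\psi'$.** Averaging (6) over the law of $A_{s,*}$ gives $gz^2\le2dg\psi'\le8d\bar c\,\iota_2z$. Hence $g^2\le8d\bar c\,\iota_2$. These rounds contribute at most $\sqrt{8d\bar c\,mn\Gamma}$ to $\mathbb E\sum_tg_t$.

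**(2) Rounds with $\psi>\psi'$.** Here $g\le z\le\sqrt{2d\psi}\le\sqrt{2dc_1}$, which suffices when $n\le d$.

In general, let $M=\mathbb E_tA_{s,*}A_{s,*}^\top$. The average of $I_3$ over the law of $A_{s,*}$ is at least $\operatorname{Tr}((\tilde\Sigma M)^2)/c_1\ge\psi^2/(dc_1)$. So (4) gives $g\le4\sqrt2\,d^{3/2}c_1\iota_3\psi^{-3/2}$.

Set $\psi_0=12dc_1/n$ and $\Phi(x)=\int_0^x\max\{y,\psi_0\}^{-3/2}dy$. The function $\Phi$ is concave with values in $[0,3\psi_0^{-1/2}]$, and

$$g\le\sqrt{2d\psi_0}+4\sqrt2\,d^{3/2}c_1\Phi'(\psi)\iota_3.$$

Fix the task $s$. By the Sherman–Morrison formula, $\mathbb E_t\psi_{t+1}=\psi_t-\iota_{3,t}$ in its rounds. In other rounds, $\mathbb E_t\psi_{t+1}=\psi_t$. Concavity and telescoping give $\mathbb E\sum\Phi'(\psi_t)\iota_{3,t}\le3\psi_0^{-1/2}$, where the sum runs over the rounds of $s$. Each task thus contributes at most

$$n\sqrt{2d\psi_0}+12\sqrt2\,d^{3/2}c_1\psi_0^{-1/2}\le10d\sqrt{c_1n}.$$

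Add the two cases and multiply by 2. $\square$

***Proof of Theorem 5.2(b).*** Fix an oracle agent. Given $\mu_*$, the other tasks can be simulated, so this agent induces an $n_s$-round single-task policy for each task $s$. Let $X_s$ be the expected regret of a new run of this policy, given $(\mu_*,\theta_{s,*})$. Then $\sum_s\mathbb EX_s$ is the agent's Bayes regret.

Rounds with $g\le\delta\mathbb E_tZ$ contribute at most $mn\delta D$ to $\mathbb E\sum_tg_t$. By (6), rounds with $g^2\le2000(d+\ell)\bar c\,\iota_2$ contribute at most $45\sqrt{(d+\ell)\bar c\,mn\Gamma}$. Fix a round of neither kind, and condition on $H_t$.

**(1) Revealing $\mu_*$ often leaves all gaps large.** Put $\beta=4\bar c\,\iota_2/g$, so that $\|a\|_C^2\le\beta\bar\Delta(a)$. Write $\mathbb E_t[\theta_{s,*}\mid\mu_*]=\hat\mu+C^{1/2}w$, where $w\sim\mathcal N(0,I)$. Let $f(w)=\mathbb E_t[h(\theta_{s,*})\mid w]$, whose gradient is $C^{1/2}\mathbb E_t[A_{s,*}\mid w]$. The Poincaré inequality and Lemma A.4 give

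$$\operatorname{Var}f\le\mathbb E_t\|A_{s,*}\|_C^2\le\beta\,\mathbb E_t\bar\Delta(A_{s,*})\le5\beta\omega g.$$

Consider the event that $|f-\mathbb Ef|\le g/4$ and $\|w\|^2\le g/(16\beta)$. By the inequalities of Chebyshev and Markov and $\omega\le d+3\ell$, it fails with probability at most

$$(80\omega+16d)\beta/g\le960(d+\ell)\bar c\,\iota_2/g^2<1/2.$$

On this event, $|a^\top C^{1/2}w|\le\sqrt{g\bar\Delta(a)}/4\le\bar\Delta(a)/4$ for all $a$. Hence

$$\mathbb E_t[\Delta(a,\theta_{s,*})\mid\mu_*]=\bar\Delta(a)+f(w)-\mathbb Ef-a^\top C^{1/2}w\ge\frac{\bar\Delta(a)}2\ge\frac{g\,(1/n_s+I_1(a))}{2(1/n_s+4\iota_1)},$$

where the last step uses (4).

**(2) Comparing with the oracle.** On this event, apply Lemma A.3(i) at the task level to the posterior given $(H_t,\mu_*)$, whose covariance is $\tilde\Sigma$. Averaging over $\mu_*$ yields

$$g\le4K(1/n_s+4\iota_1)\,\mathbb E_t[X_s+n_s\delta Z].$$

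Sum as in Proposition A.1. The remaining rounds of task $s$ then contribute at most $16K\gamma(\mathbb EX_s+n\delta D)$. Sum over $s$ and take the infimum over oracle agents. $\square$

## D Proof of the Separation

***Proof of Theorem 5.3.*** Let $\sigma=1$, $\Sigma_0=n^{-2}I$, $\Sigma_q=I-\Sigma_0$ and $\mu_q=(0,M)$, where $M=10\sqrt{\log n}$. The actions are $a_\pm=(\pm1/n,0)$ and $u_\pm=(\pm1,-1)$. Each task parameter $\theta=(\theta_1,\theta_2)$ has law $\mathcal N(\mu_q,I)$, so $u_\pm^\top\theta\sim\mathcal N(-M,2)$. Also

$$|\theta_1|/n\le h(\theta)\le|\theta_1|/n+\textstyle\sum_\pm(u_\pm^\top\theta)_+.$$

A Gaussian with mean at most $-M/2$ and variance at most 2 has expected positive part at most $e^{-M^2/16}\le n^{-6}$.

**(1) The three agents almost never play $u_\pm$.** HierTS plays each action with the posterior probability that it is optimal. So in any round it plays each of $u_\pm$ with probability at most $e^{-M^2/4}$.

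For any agent, conditional Jensen and the Chernoff bound give $\mathbb P(u_\pm^\top\hat\mu>-M/2)\le n^{-6}$. Suppose that both $u_\pm^\top\hat\mu\le-M/2$.

- HierBayesUCB maximizes $a^\top\hat\mu+\sqrt{2\log(mn)}\|a\|_{\hat\Sigma}$. This index is at most $-M/2+\sqrt{8\log n}<0$ for $u_\pm$, and it is nonnegative for one of $a_\pm$.
- For the task-wise optimal agent, playing $u_\pm$ costs at least $M/2>7$. Repeating the better of $a_\pm$ until the task ends costs at most $n(1/n+2n^{-6})<2$.

So each of the three agents ever plays $u_\pm$ with probability at most $2n^{-4}$.

**(2) The lower bound.** Consider an agent that plays only $a_\pm$. Each observation adds a matrix of trace $n^{-2}$ to the standardized joint precision of all parameters, and there are $n^2$ observations. The posterior variance of $\theta_1$ is therefore always at least $1/2$, and $\mathbb E|\hat\mu_1|\le1/\sqrt2$. Relative to $|\theta_1|/n$, this agent loses at least $n(\sqrt{2/\pi}-1/\sqrt2)\ge0.09m$ in total.

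Modify any of the three agents to play $a_+$ forever from the first round in which it would play $u_\pm$. By Cauchy–Schwarz, the event that this happens contributes at most $2n\sqrt{2n^{-4}}\le0.03m$ to the modified agent's loss. Outside this event the two agents coincide. The original regret is thus at least $0.06m\ge m/20$.

**(3) The upper bound.** On any sequential schedule, alternate $u_+$ and $u_-$ for the first $2k$ rounds, where $k=\lceil\sqrt n\rceil$. This costs at most $2k(M+1)$.

Half the difference of the two sample means equals $\mu_{*,1}+\zeta$. Here $\zeta$ is centered, independent of $\mu_*$, and satisfies $\mathbb E\zeta^2\le1/(2k)+2n^{-2}$. Afterwards, play $a_\pm$ according to the sign of this estimate. Since the density of $\mu_{*,1}$ is at most 1, each later round costs at most

$$\frac2n\,\mathbb E\big[|\theta_1-\mu_{*,1}|+|\mu_{*,1}|\mathbf 1\{|\mu_{*,1}|\le|\zeta|\}\big]+2n^{-6}\le\frac2n\Big(\frac1n+\mathbb E\zeta^2\Big)+2n^{-6}.$$

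Hence $\mathcal{BR}_1^*(m,n)\lesssim\sqrt{m\log m}$. On this instance $\chi\le2$, both $\gamma$ and $\ell$ are $O(\log m)$, and $mn\delta D\lesssim M$. Theorem 5.1 completes the proof. $\square$
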